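# A Direct Proof of the LMI Conditions for Robust Model Predictive Control with Causal State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite-horizon robust model predictive control of linear discrete-time systems with measured state, structured norm-bounded uncertainty and box-bounded disturbances. Georgiou, Tahir, Jaimoukha and Evangelou gave linear matrix inequalities (LMIs) that are sufficient for a causal state feedback to meet a cost bound and all constraints. They also showed that these LMIs are feasible when they are built from a solution of an underlying nonlinear relaxation. A short, self-contained proof of both statements is given here, for the version with one LMI per constraint and for the version with a single constraint LMI. It consists of two scalar identities. No elimination lemma, S-procedure, Schur complement or external robustness result is invoked.

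## I. Introduction

Model predictive control chooses each input by optimizing a prediction of the plant's behaviour. In robust model predictive control (RMPC), the prediction must respect the constraints for every admissible model error and disturbance. Established approaches use min-max optimization [1], tubes around a nominal trajectory [2], or linear matrix inequalities (LMIs) [3].

When the only uncertainty is an additive disturbance, a change of variables makes the search over causal affine feedback laws convex [4], [5]. Structured model uncertainty is harder, because the feedback gain multiplies the scaling matrices used to bound it. Tahir and Jaimoukha [6] derived the resulting nonlinear matrix inequalities and a first linearization. Georgiou, Tahir, Jaimoukha and Evangelou found a cheaper linearization [7, Theorem 2] and merged all the constraints into one LMI [7, Theorem 5]. These are the two forms of their main result. The scheme was applied to vehicle suspensions in [8]. Different synthesis conditions, based on quadratic value functions and dualization, appear in [9].

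The only proof of these two theorems known to the author is that of [7]. It reduces the LMIs to the nonlinear inequalities by the elimination lemma. It then relies on a theorem quoted from [6], and on a robustness lemma for linear fractional expressions based on [10]. The single LMI requires two further theorems, one of them an S-procedure over binary selection matrices. Feasibility is checked separately by a Schur complement.

This paper replaces that chain by a direct evaluation of quadratic forms. Firstly, one identity gives both the validity and the feasibility of the linearization. Secondly, a test vector built from the closed loop turns the matrix inequality directly into the required scalar bound. Finally, the cost, the separate constraints and the merged constraints are three substitutions into that bound, so the single LMI needs no theory of its own.

The LMIs and the choice of linearization point are due to [7], and the individual devices used below have classical origins. Removing a slack variable by testing on the kernel of its coefficient is standard [11], [12]. The scalings go back to [13], and the transposed uncertainty loop underlies the robustness lemmas of [10], [14]. The contribution is the shorter proof obtained by applying these devices directly to the cost and constraint signals.

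Section II states the problem and puts its matrix inequalities in a common form. Section III proves the two identities and the theorem with separate constraint LMIs. Section IV treats the single LMI. Section V compares the proofs, and Section VI concludes.

Throughout, matrices are real and $\mathcal H(A):=A+A^T$. The relation $A\succ0$ ($A\succeq0$) means that $A$ is symmetric and positive definite (semidefinite), and $\ast$ marks a block determined by symmetry. Vector inequalities hold entrywise, and $\|\cdot\|$ is the Euclidean norm. A list of vectors such as $(a,b)$ stands for their stacked column. The $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones.

## II. Problem Statement

This section recalls the setting and the inequalities of [7]. The hats used there on the controller variables and the stacked uncertainty are dropped.

### A. System Description

For $k=0,\dots,N-1$, the plant is

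$$
x_{k+1}=Ax_k+B_uu_k+B_pp_k+B_ww_k,\qquad q_k=C_qx_k+D_{qu}u_k,\qquad p_k=\Delta_kq_k. \tag{1}
$$

The state $x_k\in\mathbb R^n$ is measured, $x_0$ is given, and $u_k\in\mathbb R^{n_u}$ is the input. The constraint signal $f_k$ and the cost signal $z_k$ are given linear functions of $(x_k,u_k,p_k,w_k)$. At the final time, $q_N$ is linear in $x_N$, $p_N=\Delta_Nq_N$, and $f_N,z_N$ are linear in $(x_N,p_N)$.

Each $\Delta_k$ lies in a prescribed subspace of matrices and satisfies $\Delta_k\Delta_k^T\preceq I$. The disturbance satisfies $-\bar d_k\le w_k\le\bar d_k$.

### B. Algebraic Formulation

Write $w_k=\Delta_k^w\bar d_k$, where $\Delta_k^w$ is diagonal with entries in $[-1,1]$. Append $w_k$ to $p_k$ and $\bar d_k$ to $q_k$. Stack each signal over the horizon, with $\mathbf x=(x_1,\dots,x_N)$. Iterating (1) gives

$$
\mathbf x=\mathbf Ax_0+\mathbf B_u\mathbf u+\mathbf B_p\mathbf p,\qquad 
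\mathbf p=\Delta\mathbf q,\qquad 
\Delta\in\mathcal B:=\{\Delta\in\boldsymbol\Delta:\Delta\Delta^T\preceq I\}.
$$

Here $\boldsymbol\Delta$ is the subspace of matrices $\operatorname{diag}(\Delta_0,\Delta_0^w,\dots,\Delta_{N-1},\Delta_{N-1}^w,\Delta_N)$ whose blocks have the prescribed structure.

Let $\mathcal K$ be the set of strictly block lower triangular $Nn_u\times Nn$ matrices with $n_u\times n$ blocks. The controller is

$$
\mathbf u=K_0x_0+K\mathbf B_p\mathbf p+v,\qquad K\in\mathcal K. \tag{2}
$$

It is implemented as the causal state feedback $\mathbf u=(I+K\mathbf B_u)^{-1}\big((K_0-K\mathbf A)x_0+K\mathbf x+v\big)$.

Let $\varepsilon:=\mathbf z-\bar{\mathbf z}$ be the deviation from a given reference. For $s\in\{q,f,z\}$, let $\mathbf D_{sp}$ and $\mathbf D_{su}$ be the coefficients of $\mathbf p$ and $\mathbf u$ in the stacked signal $\mathbf s$. Under (2),

$$
\mathbf q=d_q+D_q\mathbf p,\qquad \mathbf f=d_f+D_f\mathbf p,\qquad \varepsilon=d_z+D_z\mathbf p,\qquad D_s:=\mathbf D_{sp}+\mathbf D_{su}K\mathbf B_p. \tag{3}
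$$

The constant terms $d_q,d_f,d_z$ are affine in $(K_0,v)$ and do not involve $K$.

Since $q_k$ depends on $p_j$ only for $j<k$, the matrix $\Delta D_q$ is strictly block lower triangular. Hence $I-\Delta D_q$ is invertible, and $\mathbf p$ is the unique solution of

$$
(I-\Delta D_q)\mathbf p=\Delta d_q. \tag{4}
$$

### C. RMPC Problem

Given $\bar{\mathbf f}\in\mathbb R^{N_f}$, the aim is to find a controller (2) and a small $\gamma^2$ such that

$$
\|\varepsilon\|^2\le\gamma^2\quad\text{and}\quad \mathbf f\le\bar{\mathbf f}\qquad\text{for all }\Delta\in\mathcal B. \tag{5}
$$

The relaxation of this problem uses scalings from the set

$$
\Psi:=\{(S,R,G):\ S\succ0,\ R\succ0,\ S\Delta=\Delta R\text{ and }\mathcal H(\Delta G)=0\text{ for all }\Delta\in\boldsymbol\Delta\}.
$$

Each nonlinear inequality of the relaxation has the form

$$
T:=T_1+\mathcal H(T_2K\mathbf B_pT_3)\succ0, \tag{6}
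$$

with its own $(S,R,G)\in\Psi$, where

$$
T_1=\begin{bmatrix}Q&hd_q^T+E_pG^T&E_pS\\ \ast&R+\mathcal H(\mathbf D_{qp}G^T)&\mathbf D_{qp}S\\ \ast&\ast&S\end{bmatrix},\qquad
T_2=\begin{bmatrix}E_u\\ \mathbf D_{qu}\\0\end{bmatrix},\qquad
T_3=\begin{bmatrix}0&G^T&S\end{bmatrix}.
$$

The data for the cost are

$$
Q=\begin{bmatrix}I&d_z\\ \ast&\gamma^2\end{bmatrix},\qquad h=\begin{bmatrix}0\\1\end{bmatrix},\qquad 
\begin{bmatrix}E_p&E_u\end{bmatrix}=\begin{bmatrix}\mathbf D_{zp}&\mathbf D_{zu}\\0&0\end{bmatrix}. \tag{7}
$$

The data for the $i$-th constraint, $i=1,\dots,N_f$, are

$$
Q=e_i^T(\bar{\mathbf f}-d_f),\qquad h=1,\qquad 
\begin{bmatrix}E_p&E_u\end{bmatrix}=-\tfrac12e_i^T\begin{bmatrix}\mathbf D_{fp}&\mathbf D_{fu}\end{bmatrix}. \tag{8}
$$

The data for the merged constraints contain two more variables, a scalar $\mu$ and a diagonal $N_f\times N_f$ matrix $M$:

$$
Q=\begin{bmatrix}2\mu&(\bar{\mathbf f}-d_f-M\mathbf 1-\mu\mathbf 1)^T\\ \ast&2M\end{bmatrix},\qquad h=\begin{bmatrix}1\\0\end{bmatrix},\qquad 
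\begin{bmatrix}E_p&E_u\end{bmatrix}=-\begin{bmatrix}0&0\\ \mathbf D_{fp}&\mathbf D_{fu}\end{bmatrix}. \tag{9}
$$

The choices (7), (8) and (9) give exactly the matrices called $T_j$, $T_j^i$ and $\tilde T_j$, $j=1,2,3$, in [7].

## III. Direct Proof of the Linearization Scheme

Inequality (6) contains products of $K$ with $S$ and $G$. The scheme of [7] fixes a matrix $Y$, introduces variables $X\in\mathbb R^{Nn\times Nn}$ and $\bar K=KX$, and imposes instead the LMI

$$
L:=\begin{bmatrix}T_1+\mathcal H(T_2\bar KY)&\ast\\ \mathbf B_pT_3-\bar K^TT_2^T-XY&\mathcal H(X)\end{bmatrix}\succ0. \tag{10}
$$

The next two lemmas hold for any data $(Q,h,E_p,E_u)$ with $Q$ symmetric. The first compares $L$ with $T$.

**Lemma 1.** Let $\bar K=KX$. Then $L\succ0$ implies $T\succ0$. The converse holds if $X=I$ and $Y=\mathbf B_pT_3+(T_2K)^T$.

*Proof.* Put $P=\mathbf B_pT_3$ and $W=(T_2K)^T$. For all vectors $\omega,\eta$,

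$$
\begin{aligned}
(\omega,\eta)^TL\,(\omega,\eta)&=\omega^TT_1\omega+2\eta^TP\omega+2(\eta-W\omega)^TX(\eta-Y\omega)\\
&=\omega^TT\omega+2(\eta-W\omega)^T\big(P\omega+X(\eta-Y\omega)\big).
\end{aligned} \tag{11}
$$

Taking $\eta=W\omega$ proves the first claim. If $X=I$ and $Y=P+W$, the last line equals $\omega^TT\omega+2\|\eta-W\omega\|^2$. When $T\succ0$, this is positive for every $(\omega,\eta)\ne0$. ∎

The second lemma evaluates $T$ at a vector determined by the closed loop.

**Lemma 2.** Let $K\in\mathcal K$, $(S,R,G)\in\Psi$ and $T\succ0$, and put $E=E_p+E_uK\mathbf B_p$. Let $\Delta\in\mathcal B$, and let $\mathbf p$ solve (4). Then

$$
a^TQa+2a^TE\mathbf p>0\qquad\text{for every }a\text{ with }h^Ta=1. \tag{12}
$$

*Proof.* The matrix $T$ is $T_1$ with $E_p$ and $\mathbf D_{qp}$ replaced by $E$ and $D_q$. For $\omega=(a,b,c)$ with $h^Ta=1$, it follows that

$$
\omega^TT\omega=a^TQa+2b^Td_q+b^TRb+c^TSc+2(E^Ta+D_q^Tb)^T(G^Tb+Sc).
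$$

Choose

$$
r^T=a^TE(I-\Delta D_q)^{-1},\qquad b=\Delta^Tr,\qquad c=-r.
$$

The definition of $r$ gives $E^Ta+D_q^Tb=r$. Equation (4) gives $b^Td_q=r^T\Delta d_q=a^TE\mathbf p$. Also $r^TG^Tb=r^T\Delta Gr=0$, because $\mathcal H(\Delta G)=0$. Since $a\neq0$,

$$
0<\omega^TT\omega=a^TQa+2a^TE\mathbf p-r^T(S-\Delta R\Delta^T)r. \tag{13}
$$

The symmetric matrix $S-\Delta R\Delta^T$ equals $S(I-\Delta\Delta^T)$. These two positive semidefinite factors therefore commute, so their product is positive semidefinite. Now (12) follows from (13). ∎

The first form of the main result follows by choosing $a$.

**Theorem 1** ([7, Theorem 2]). Consider the $N_f+1$ sets of data (7) and (8). Each has its own scalings in $\Psi$ and its own matrix $Y$. All other variables are shared.

(i) Fix the matrices $Y$ arbitrarily. Suppose that all the LMIs (10) hold, with $\bar K\in\mathcal K$ and with $X$ block lower triangular with $n\times n$ blocks. Then $X$ is invertible, $K:=\bar KX^{-1}$ belongs to $\mathcal K$, and the controller (2) satisfies (5) with strict inequalities.

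(ii) Suppose that the nonlinear inequalities (6) have a common solution, with gain $K^\star\in\mathcal K$. For each of them set $Y=\mathbf B_pT_3^\star+(T_2K^\star)^T$, where $T_3^\star$ is the value of its $T_3$ at that solution. Then the same solution, with $X=I$ and $\bar K=K^\star$, satisfies all the LMIs (10).

*Proof.* (i) The last diagonal block of (10) gives $\mathcal H(X)\succ0$, so $X$ is invertible. Its inverse is block lower triangular, and hence $K\in\mathcal K$. By Lemma 1, each $T$ is positive definite.

Fix $\Delta\in\mathcal B$, and with it $\mathbf p$, $\varepsilon$ and $\mathbf f$. For the data (7), take $a=(-\varepsilon,1)$ in (12). By (3),

$$
0<\|\varepsilon\|^2+\gamma^2-2\varepsilon^T(d_z+D_z\mathbf p)=\gamma^2-\|\varepsilon\|^2.
$$

For the data (8), take $a=1$. This gives

$$
0<e_i^T(\bar{\mathbf f}-d_f-D_f\mathbf p)=e_i^T(\bar{\mathbf f}-\mathbf f).
$$

(ii) Apply the converse in Lemma 1 to each inequality. ∎

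**Remark 1.** The statement of [7, Theorem 2] calls $X$ lower block-diagonal, while its proof takes $X$ block lower triangular. Both readings are covered, since (i) allows the larger class and (ii) uses $X=I$.

## IV. Single LMI for the Constraints

Merging the constraints changes only the vector $a$ at which (12) is read.

**Theorem 2** ([7, Theorem 5]). Both parts of Theorem 1 remain true when the $N_f$ sets of data (8) are replaced by the single set (9), with $\mu\in\mathbb R$ and the diagonal matrix $M$ as additional variables.

*Proof.* The preceding proof used (8) only to show that $\mathbf f<\bar{\mathbf f}$. For the data (9), take $a=(1,e_i)$ in (12). For every $i$,

$$
0<2\mu+2\big(e_i^T(\bar{\mathbf f}-d_f)-M_{ii}-\mu\big)+2M_{ii}-2e_i^TD_f\mathbf p=2e_i^T(\bar{\mathbf f}-\mathbf f).\qquad ∎
$$

**Remark 2.** The vectors $(1,e_i)$ are implicit in the S-procedure identity of [7, Theorem 3]. Using them directly shows that the off-diagonal entries of the block $2M$ play no part. Theorem 2 therefore holds, with the same proof, for a full symmetric $M$, provided that $M\mathbf 1$ in (9) is replaced by the vector of diagonal entries of $M$.

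## V. Comparison with the Existing Proof

Table I lists what each proof uses at each step. Numbered results in the middle column are those of [7].

**Table I. Ingredients of the two proofs**

| Step | Proof in [7] | Present proof |
|---|---|---|
| The LMI implies (6) | Elimination lemma (Lemma 2, quoted), then a restriction of its slack variables | $\eta=W\omega$ in (11) |
| The LMI is feasible | Separate Schur complement calculation | The last term of (11) is a square |
| Uncertainty | Robust matrix inequality (Lemma 1, stated without proof) | One test vector, giving (13) |
| Cost | Theorem 1, quoted from [6], which uses Lemma 1 and a Schur complement | $a=(-\varepsilon,1)$ |
| Separate constraints | Theorem 1, quoted from [6] | $a=1$ |
| Merged constraints | S-procedure (Theorem 3), linear fractional rearrangement (Theorem 4), then elimination again | $a=(1,e_i)$ |

Apart from matrix multiplication and the inversion of triangular matrices, the right-hand column uses one fact: commuting positive semidefinite matrices have a positive semidefinite product. This follows by diagonalizing them simultaneously.

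The bounds on the cost and constraints were deduced from $T\succ0$ alone. The nonlinear conditions in [7, Theorems 1 and 4], on which the original proof depends, have thus been proved along the way.

## VI. Conclusion

Both forms of the main result of [7] have been proved, under their original hypotheses, from the identities (11) and (13). The first identity accounts for the linearization and its feasibility. The second accounts for the uncertainty, and yields the cost bound and every constraint by substitution. As in [7], the LMIs are sufficient conditions for one finite-horizon problem, and no claim is made about recursive feasibility or stability of the receding-horizon implementation.
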